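\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\demo}{\hfill$\triangle$}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\Res}{Res}

\title{Identifying Causal Effects in Time Series\\ When the Latent Structure Is Unknown}
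\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct causal effects in a structural vector autoregressive (SVAR) process can be identifiable under latent confounding even when no instrument is available. The sufficient criterion of Hochsprung, Runge and Gerhardus for this situation uses the lags of the latent time series and an observed proxy for each latent state variable. We obtain a strictly stronger criterion by adding to their linear system equations that come from the characteristic roots of the observed subsystem. We then ask which effects are generically identifiable whatever the number, order and interconnection of the latent series. For every observed graph, we give a necessary and sufficient condition for identifiability up to finitely many values, and a sufficient condition for unique identifiability. We characterize unique identifiability whenever the observed roots or the latent roots are algebraically independent. For standard lag structures, the characterization is graphical and can be checked by maximum flows.
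\end{abstract}

\section{Introduction}
\label{sec_intro}

Latent confounding is a central obstacle to learning causal effects from observational time series. The usual remedies call for further observed series, for instance instruments \citep{thams2024,reiter2026} or series that serve as proxies of the confounder \citep{reiter2024}.

\citet{hrg2025} showed that, in an SVAR process whose latent series have no observed parents, shifted copies of the series under study can play these roles. Their main theorem (Theorem 8 there) reads off the direct effects on a target $Y_t$ from a system of covariance equations $\Gamma_{R,Y_t}=\Gamma_{R,C}\,v$. It requires a set of latent vertices that screens off the latent past, an equally large set of observed proxies, and two systems of paths with unique monomials. These conditions are only sufficient. They also depend on the number and the lags of the latent series, which are rarely known.

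In this paper we keep their model and prove three results.
\begin{itemize}
\item Theorem \ref{thm_main} enlarges their system by equations that need no proxies. It contains their criterion and applies to graphs for which every choice of sets in their theorem fails.
\item Theorem \ref{thm_complete} concerns identifiability under \emph{every} latent structure, given only the graph among the observed variables. It characterizes identifiability up to finitely many values for all graphs. It characterizes unique identifiability if the observed or the latent characteristic roots are algebraically independent. If neither are, it gives a sufficient condition.
\item Theorem \ref{thm_lags} turns these characterizations into maximum-flow criteria for a class that includes every sparse VAR($p$) model in which each series has all $p$ autolags.
\end{itemize}
For example, suppose that two series $X$ and $Y$ are observed, that $X$ acts on $Y$ at one lag, and that $Y$ does not act on $X$. If $X$ has at least two autolags, then the effect is generically identifiable under any latent structure (Proposition \ref{prop_two}).

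The idea is that the observed autocovariances are, at large lags, a sum of geometric sequences, one for each characteristic root. The sequences that belong to observed roots solve the observed structural equations without a confounding term, so they behave like valid instruments. Those that belong to latent roots need not, and the data do not say which are which. Our main step (Proposition \ref{prop_exchange}) shows that two generic models can trade observed for latent roots only if the observed graph satisfies a restrictive linear condition. We prove this by letting the traded roots collide.

Besides \citet{hrg2025}, the closest earlier result is Theorem 3 of \citet{geiger2015}. For an unrestricted VAR(1) model with $d_O$ observed and at most $d_O$ latent series, it determines the observed coefficients up to $\binom{2d_O}{d_O}$ candidates. The idea of selecting a subset of the roots is theirs, and our bound in Theorem \ref{thm_complete} extends theirs. Internal instruments for VAR models with latent factors appear in \citet{carlini2024}, and \citet{beaudry2022} use the two layers of dynamics to identify impulse responses. Rank conditions for dynamic equations with autocorrelated errors are classical [e.g., \citealp{hatanaka1975,deistler1979}]. In its simplest case, our argument resembles the plurality rule for invalid instruments \citep{guo2018}. We know of no earlier graphical characterization of the SVAR coefficients that are identifiable under all latent structures.

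\textbf{Section \ref{sec_setup}} fixes the model. \textbf{Section \ref{sec_main}} states the main results, and \textbf{Section \ref{sec_lags}} derives lag-based criteria. \textbf{Section \ref{sec_proof}} proves the main results, and \textbf{Section \ref{sec_conclusion}} concludes. The \textbf{Appendix} contains the remaining proofs and details on the examples.

\section{SVAR processes, their graphs and their roots}
\label{sec_setup}

\textbf{SVAR equation and full time graph:} Let $S_t=(U_t,O_t)$ consist of $d_U\geq0$ latent and $d_O\geq1$ observed series, one of which is the target $Y$. We assume that
\[
S_t=A^{(0)}S_t+A^{(1)}S_{t-1}+\dots+A^{(p)}S_{t-p}+\epsilon_t ,
\]
where the noise is i.i.d.\ and centered, with diagonal covariance matrix $\Sigma$. The full time graph $G$ has an edge $S^k_{t-h}\to S^i_t$ whenever $A^{(h)}_{ik}\neq0$. The coefficient $A_{fq}$ of an edge $q\to f$ is the direct effect of $q$ on $f$. As in \citet{hrg2025}, the following is in force throughout.

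\begin{assumption}
The full time graph has no self-edges and no directed cycles.
\end{assumption}
\begin{assumption}
\label{ass_exo}
No latent vertex has an observed parent.
\end{assumption}

Hence
\[
M(z):=I-\sum_{h=0}^pA^{(h)}z^h=\begin{pmatrix}Q(z)&0\\-B(z)&P(z)\end{pmatrix},\qquad \det M(0)=1 .
\]
The process is assumed stable, that is, $\det M(z)\neq0$ for $|z|\leq1$. We write $\theta$ for the coefficients in $P$ and $\eta$ for all other parameters, including the variances.

Let $H$ be the subgraph of $G$ on the observed vertices. We call $G$ an \emph{extension} of $H$. Thus an extension may have any finite number of latent series and any finite order. For an observed vertex $f$, the set $\pa(f)$ contains its \emph{observed} parents, and $\fa(f):=\{f\}\cup\pa(f)$.

\textbf{Components and roots:} The process graph has one node per series and an edge $k\to i$ if $S^k$ acts on $S^i$ at some lag. A \emph{component} is a strongly connected component of this graph that contains a cycle, possibly a loop. Each component is either observed or latent.

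For an observed component $K$, let $\an(K)$ and $\de(K)$ be the sets of its observed ancestor and descendant series, both including $K$. We have $\chi:=\det P=\prod_K\chi_K$ with $\chi_K:=\det P_{KK}$. The roots of $\chi$ are the \emph{observed roots}. They form the set $\Lambda$, and $\Lambda_K$ is the set of roots of $\chi_K$. The roots of $\det Q$ are the \emph{latent roots}. The \emph{footprint} of a latent component is the set of observed series that it reaches by a directed path with only latent inner nodes.

\textbf{Autocovariances:} We write $\Gamma_{R,C}$ for the covariance matrix of two finite sets of variables, and
\[
g(z):=\sum_{h\geq0}\mathbb{E}[O_tO_{t-h}^T]\,z^h .
\]
Each covariance is a rational function of $(\theta,\eta)$ over $\Q$ that is defined at all stable parameters \citep[Section 2.1.4]{lutkepohl2005}.

\textbf{Generic identifiability:} The parameter space of $G$ consists of all stable real vectors with nonzero edge coefficients and nonnegative variances. An effect is \emph{generically identifiable} in $G$ if, for every parameter outside a Lebesgue null set, all parameters with the same $g$ give it the same value. It is \emph{finitely identifiable} if they give it finitely many values. It is \emph{rationally identifiable} if it is a rational function of finitely many observed covariances. The last property implies the first.

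We call a real or complex vector \emph{generic} if its entries are algebraically independent over $\Q$. Almost every real vector is generic. Any generic vector is mapped to any other of the same length by a field automorphism of $\C$ that fixes the algebraic numbers $\Qb$. Therefore all ranks and inclusions below are the same at all generic parameters, and so are properties of the graph. In particular, the numbers $n_O$ and $n_U$ of observed and latent roots are well defined. At complex generic parameters, covariances are defined by their rational formulas.

\begin{lemma}
\label{lem_roots}
At generic parameters the following hold.
\begin{enumerate}
\item[(a)] All roots of $\det M$ are simple.
\item[(b)] For $\lambda\in\Lambda_K$ we have $\adj P(\lambda)=v_\lambda u_\lambda^T$, where the right and left null vectors $v_\lambda$ and $u_\lambda$ have supports exactly $\de(K)$ and $\an(K)$. If $w_\mu$ spans $\ker Q(\mu)$ for a latent root $\mu$, then the support of $b_\mu:=B(\mu)w_\mu$ is the footprint of the component of $\mu$.
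\item[(c)] Each $\chi_K$ is irreducible over $\Q(\theta)$.
\item[(d)] The function $g$ is rational. Its poles are simple, are roots of $\det M$, and include all of $\Lambda$. The column space of its residue is spanned by $v_\lambda$ at $\lambda\in\Lambda$, and by $P(\mu)^{-1}b_\mu$ at a pole $\mu\notin\Lambda$.
\end{enumerate}
\end{lemma}

Statements like (a) and (c) are familiar from the theory of structured systems \citep{murota2000}. A proof is in Appendix \ref{app_roots}. We normalize $v_\lambda$ and $w_\mu$ so that their first nonzero entry is $1$.

\section{Main identifiability results}
\label{sec_main}

All definitions in this section refer to generic parameters and a fixed time $t$.

\begin{definition}[Mode matrix]
The \emph{mode matrix} $\Xi$ has a row for each $\lambda\in\Lambda$ and a column for each observed vertex. Its entry at $(\lambda,O^k_{t-h})$ is $\lambda^hv_{\lambda,k}$, for $h\in\mathbb Z$. We write $\Xi_C$ for the columns in a set $C$ and $L(C)\subseteq\C^\Lambda$ for their span. The vectors supported on $\Lambda_K$ form the subspace $\C^K\subseteq\C^\Lambda$.
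\end{definition}

The identities $P(\lambda)v_\lambda=0$ say that, for every observed vertex $f$,
\begin{equation}
\label{eq_modes}
\Xi_f=\sum_{q\in\pa(f)}A_{fq}\,\Xi_q .
\end{equation}
No latent quantity occurs here. By Lemma \ref{lem_roots}(d), each row of $\Xi$ can be read from $g$ once we know that its pole is an observed root. The next two definitions locate the rows for which a mistake is possible and harmful.

\begin{definition}[Free components and absorption]
For an observed component $K$, let $\mathcal T_K\subseteq\C^K$ be spanned by the vectors $(\partial\lambda/\partial\theta_a)_{\lambda\in\Lambda}$, where $\theta_a$ ranges over the coefficients inside $K$. Its dimension $\tau_K$ is the largest number of algebraically independent coefficients of $\chi_K$.

An observed or latent component is \emph{free} if its roots are algebraically independent. The series $O^i$ \emph{absorbs} $K$ if there is a vector $c\in\C^\Lambda$ without zero entries such that
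\[
c\odot\mathcal T_K\subseteq L(\pa(O^i_t)),
\]
where $\odot$ is the entrywise product.
\end{definition}

The inclusion is linear in $c$, so absorption is decided by linear algebra. If $K$ is free, then $\mathcal T_K=\C^K$, and absorption simply means $\C^K\subseteq L(\pa(O^i_t))$. A single series is a free component if its autolags are $1,\dots,m$, and it is not if its autolags are $1$ and $3$.

\begin{definition}[Suspect and confusable components]
An observed component $K$ is \emph{suspect} for $O^i$ if it is absorbed by $O^i$ and by at least one series in $K$. It is \emph{confusable} for $O^i$ in the extension $G$ if there is a latent component $K'$ such that
\begin{enumerate}
\item the footprint of $K'$ contains $O^i$, meets $K$, and consists of series that absorb $K$, and
\item $K$ is free if $K'$ is free.
\end{enumerate}
\end{definition}

Confusable components are suspect, and being suspect depends on $H$ alone. For an observed vertex $f$, let $\Xi^f$ be $\Xi$ without the rows of the components that are confusable for the series of $f$. Finally, let $n_f:=f-\sum_{q\in\pa(f)}A_{fq}q$ be the residual of $f$. We call a pair $(R,F)$ of finite sets of observed vertices \emph{admissible} if $\Gamma_{R,n_{Y_t}}$ lies in the span of the vectors $\Gamma_{R,n_f}$, $f\in F$. The pair $R=F=\emptyset$ is always admissible.

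\begin{theorem}[Main identifiability result]
\label{thm_main}
Let $(R,F)$ be admissible for $G$. At generic parameters, the linear system
\begin{align}
\Gamma_{R,Y_t}&=\Gamma_{R,\pa(Y_t)}\,\beta+\sum_{f\in F}\Gamma_{R,\fa(f)}\,\gamma_f,\label{eq_old}\\
\Xi^{Y_t}_{Y_t}&=\Xi^{Y_t}_{\pa(Y_t)}\,\beta,\qquad\qquad \Xi^f_{\fa(f)}\,\gamma_f=0\quad(f\in F)\label{eq_new}
\end{align}
has a solution in which $\beta$ is the vector of direct effects on $Y_t$. If all solutions agree in the entry $\beta_q$, then $A_{Y_tq}$ is rationally identifiable in $G$.
\end{theorem}

\begin{remark}
Theorem 8 of \citet{hrg2025} uses \eqref{eq_old} alone. Their conditions 1, 2 and 4 express the vectors $\Gamma_{R,n_{Y_t}}$ and $\Gamma_{R,n_f}$ through the columns of $\Gamma_{R,B_U}$ for a latent set $B_U$, with an invertible coefficient matrix for $F=F^{\mathrm{obs}}$. This gives admissibility.\footnote{We read their condition 4 as their proof uses it: no element of $R$ descends from $F\cup\{Y_t\}$, or from a latent vertex that reaches this set along a latent path avoiding $B_U$.} Their conditions 3 and 5 ensure that \eqref{eq_old} determines $\beta$. So Theorem \ref{thm_main} applies whenever their theorem does. Example \ref{ex_main} shows that the converse fails.
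\end{remark}

With $R=F=\emptyset$, only the new equations remain. The next theorem shows in what sense they cannot be improved when the latent structure is unknown. We call $q\in\pa(Y_t)$ \emph{essential} if $\Xi_q$ is not in the span of the other columns of $\Xi_{\pa(Y_t)}$. We call it \emph{essential off} a family of components if this is still true after their rows are deleted. Below, ``suspect'' means suspect for $Y$.

\begin{theorem}[Unknown latent structure]
\label{thm_complete}
Let $H$ be any observed graph and let $q\in\pa(Y_t)$.
\begin{enumerate}
\item The effect $A_{Y_tq}$ is finitely identifiable in every extension of $H$ if and only if $q$ is essential. In that case, generically at most $\binom{n_O+n_U}{n_O}$ values are compatible with $g$.
\item It is generically identifiable in every extension whose latent components are free if and only if $q$ is essential off the free suspect components.
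\item If $q$ is essential off all suspect components, then the effect is rationally identifiable in every extension. Moreover, generic parameters of any two extensions with the same $g$ give it the same value. If all suspect components are free, then this condition is also necessary for generic identifiability in every extension.
\end{enumerate}
\end{theorem}

\begin{example}
\label{ex_main}
Let $U$ be latent with autolags $1$ and $2$, let $V$ be latent white noise, and let
\[
X_t=a_1X_{t-1}+a_2X_{t-2}+b_XU_t+c_XV_t+\epsilon^X_t,\qquad
Y_t=\beta X_t+b_YU_t+c_YV_t+\epsilon^Y_t .
\]
No choice of sets satisfies the conditions of \citet{hrg2025}; see Appendix \ref{app_examples}. The only observed component is $K=\{X\}$, and $\tau_K=2$. The space $L(\pa(Y_t))$ has dimension one, so $Y$ does not absorb $K$. Hence $\beta$ is rationally identifiable, and it remains so if $U$ and $V$ are replaced by any latent structure.

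Here one can see the reason directly. The ratio of the $Y$-entry to the $X$-entry in a residue column of $g$ is $\beta$ at both observed roots. It is $\beta+\chi(\mu)b_Y/b_X$ at a latent root $\mu$. So $\beta$ is the only ratio that occurs twice. If the edge $X_{t-2}\to X_t$ is removed, then $K$ is free and suspect, and $\beta$ fails to be generically identifiable in some extension. \demo
\end{example}

If $G$ is known, inserting sample autocovariances into the rational formula gives a consistent estimator at generic parameters, by the continuous mapping theorem. If $G$ is unknown, the effect can often be computed as follows.

\begin{proposition}[Computing the effect from $H$ and $g$]
\label{prop_compute}
Suppose that all components of $G$ are free and that $q$ is essential off the suspect components. For each set of $n_O$ poles of $g$, try to solve the linear equations $\tilde P(\mu)\Res_\mu g=0$ at these poles for coefficients $\tilde\theta$ on the edges of $H$. Stop at the first solution for which $q$ is essential off the suspect components in the mode matrix of $\tilde P$. At generic parameters the search stops, and then $\tilde A_{Y_tq}=A_{Y_tq}$.
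\end{proposition}

\begin{remark}
Assumption \ref{ass_exo} cannot be dropped from Theorem \ref{thm_complete}. A latent mediator placed parallel to an edge, with the same total lag, makes the coefficient of that edge unidentifiable. The restriction to free latent components in part 2 cannot be dropped either (Example \ref{ex_twin}).
\end{remark}

\section{Lag-based criteria}
\label{sec_lags}

We say that $H$ has \emph{standard lags} if each observed series $O^k$ has autolags $1,\dots,p_k$ for some $p_k\geq1$ and acts on other series only at lags in $\{0,\dots,p_k\}$. Any subset of these cross-lags may be present. Feedback and contemporaneous edges are allowed, and the latent lags are not restricted.

For such $H$, let $\mathcal Z:=\{O^k_{t-m}:1\leq m\leq p_k\}$ be the set of \emph{state} vertices. For a set $I$ of series, let $\mathcal Z_I$ be the part of $\mathcal Z$ that belongs to $I$. The \emph{slice graph} consists of $\mathcal Z$, the observed vertices at time $t$, and the edges of $H$ into the latter. For a set $C$ of its vertices, let $\lk(C)$ be the largest number of vertex-disjoint, possibly trivial, directed paths from $\mathcal Z$ to $C$ in the slice graph. We say that $C$ \emph{covers} a component $K$ if $\lk(C\cup\mathcal Z_{\an(K)})=\lk(C)$.

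\begin{theorem}[Complete graphical criterion]
\label{thm_lags}
Let $H$ have standard lags, and let $q\in C:=\pa(Y_t)$. Consider the following conditions.
\begin{itemize}
\item[\textnormal{(L1)}] $\lk(C\setminus\{q\})<\lk(C)$.
\item[\textnormal{(L2)}] If a component $K$ is covered by $C$ and by $\pa(O^j_t)$ for some $j\in K$, then it is covered by $C\setminus\{q\}$.
\end{itemize}
The effect $A_{Y_tq}$ is finitely identifiable in every extension if and only if \textnormal{(L1)} holds. It is generically identifiable in every extension if and only if \textnormal{(L1)} and \textnormal{(L2)} hold, and it is then rationally identifiable.
\end{theorem}

Checking both conditions takes $O(d_O)$ maximum-flow computations in the slice graph. Without contemporaneous edges, every parent set lies in $\mathcal Z$, where $\lk$ is just cardinality. This gives the following simple rule.

\begin{corollary}
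\label{cor_var}
Let $H$ have standard lags and no contemporaneous edges. Then $A_{Y_tq}$ is generically identifiable in every extension if and only if there is no observed series $O^j$ with
\[
q\in\pa(O^j_t)=\mathcal Z_{\an(j)}\subseteq\pa(Y_t).
\]
\end{corollary}

\begin{example}
Let all edges have lag $1$, and let every series have an autolag. In the chain $O^1\to O^2\to O^3$, the effect of $O^2$ on $O^3$ is identifiable in every extension, whereas the effect of $O^1$ on $O^2$ is not. If the observed process graph is strongly connected, then all coefficients are identifiable in every extension exactly when no series has all observed series as parents. This holds for every directed cycle of length at least three. \demo
\end{example}

For other lag structures, counting is often enough. Absorption of $K$ by $O^i$ forces
\begin{equation}
\label{eq_count}
\tau_K\leq\dim\bigl(L(\pa(O^i_t))\cap\C^K\bigr)\leq|\pa(O^i_t)| .
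\end{equation}
The next result concerns the observed graphs used in the simulations of \citet[Section 5]{hrg2025}, where there is a single latent series with known lags.

\begin{proposition}
\label{prop_two}
Let $X$ and $Y$ be the only observed series. Suppose that $X$ acts on $Y$ at exactly one lag, that $Y$ does not act on $X$, and that $X$ has at least two autolags. Then the effect of $X$ on $Y$ is rationally identifiable in every extension, whatever the values of the lags and whatever the autolags of $Y$.
\end{proposition}

Theorem \ref{thm_lags} and Proposition \ref{prop_two} are proved in Appendix \ref{app_lags}.

\section{Proof of the main results}
\label{sec_proof}

We use three standard facts about fields \citep[Chapters V and VIII]{lang2002}.
\begin{itemize}
\item If finitely many subfields of $\C$ of finite transcendence degree contain $\Qb$ and their transcendence degrees add up, then the ring that they generate is their tensor product over $\Qb$. We call such fields, and sets that generate them, \emph{independent}.
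\item Every derivation of a subfield of $\C$ extends to $\C$.
\item If a number has at most $N$ images under the automorphisms of $\C$ that fix a countable field $\mathbb D$, then it is algebraic of degree at most $N$ over $\mathbb D$.
\end{itemize}

\subsection{Exchanging observed and latent roots}

Let $(\theta,\eta)$ be generic for $G$. A complex vector $\tilde\theta$ of coefficients on the edges of $H$ is a \emph{rival} if $\det\tilde P$ has $n_O$ distinct roots, and each root $\mu$ is a pole of $g$ with $\tilde P(\mu)\Res_\mu g=0$. Objects that belong to $\tilde\theta$ carry a tilde. We write $P_{i\cdot}$ for the $i$-th row of $P$.

\begin{proposition}
\label{prop_exchange}
Assume one of the following.
\begin{enumerate}
\item[(i)] $(\tilde\theta,\tilde\eta)$ is generic for some extension of $H$ and yields the same $g$.
\item[(ii)] $\tilde\theta$ is a rival and all components of $G$ are free.
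\end{enumerate}
If $K$ is not confusable for $O^i$ in $G$, then $P_{i\cdot}(\mu)\tilde v_\mu=0$ for all $\mu\in\tilde\Lambda_K$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem_roots}(d), $\tilde\theta$ is a rival in case (i) as well. Put
\[
\Lambda^0:=\Lambda\cap\tilde\Lambda,\qquad J:=\Lambda\setminus\Lambda^0,\qquad \tilde J:=\tilde\Lambda\setminus\Lambda^0 .
\]

\emph{Step 1: The roots of the rival.} Since $\deg\tilde\chi_K\leq\deg\chi_K$ and both sides sum to $n_O$, we have $|\tilde\Lambda_K|=|\Lambda_K|$. Let $\mu\in\tilde\Lambda_K$. As $\mu$ is a simple root and $\tilde P$ is block triangular, the support of $\tilde v_\mu$ lies in $\de(K)$ and meets $K$.

If $\mu\in\Lambda^0$, then $\tilde v_\mu=v_\mu$ by Lemma \ref{lem_roots}(d). So $P(\mu)\tilde v_\mu=0$, and comparing supports gives $\mu\in\Lambda_K$. We may therefore write $\Lambda_K=\Lambda^0_K\sqcup J_K$ and $\tilde\Lambda_K=\Lambda^0_K\sqcup\tilde J_K$.

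If $\mu\in\tilde J_K$, then $\mu$ is a latent root of $G$, and $P(\mu)\tilde v_\mu$ is a nonzero multiple of $b_\mu$. The part of this vector indexed by $K$ is $P_{KK}(\mu)\tilde v_{\mu,K}\neq0$. Thus the footprint of the latent component $K'$ of $\mu$ meets $K$, and $P_{i\cdot}(\mu)\tilde v_\mu=0$ unless $O^i$ lies in that footprint. It remains to show that $K$ is free if $K'$ is, and that every series in the footprint absorbs $K$.

Suppose that $K'$ is free. Then $\mu$ is transcendental over $\theta$ and the other latent roots, and hence over $\tilde\Lambda_K\setminus\{\mu\}$. In case (i), Lemma \ref{lem_roots}(c) for $\tilde\theta$ shows that every element of $\tilde\Lambda_K$ is transcendental over the others. So $K$ is free. In case (ii), $K$ is free by assumption.

\emph{Step 2: The exchanged roots satisfy the same relations.} We claim that there are a bijection $\pi:J\to\tilde J$ with $\pi(J_K)=\tilde J_K$ for all $K$, and an isomorphism $\rho:\Qb(\tilde J)\to\Qb(J)$ over $\Qb$ with $\rho(\pi\lambda)=\lambda$. In case (ii), both $J$ and $\tilde J$ are algebraically independent sets, so any such $\pi$ will do.

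In case (i), consider the matroid on a finite subset of $\C$ whose rank function is the transcendence degree, and call its connected components \emph{blocks}. The blocks are jointly independent. Moreover, if the set is split into two independent parts, then its blocks are the blocks of the two parts \citep[Chapter 4]{oxley2011}. The sets $\Lambda_K^0$ and $\tilde J_K$ are independent, since they are algebraic over $\theta$ and $\eta$, respectively. With the roles of the two models exchanged, the same argument shows that $\Lambda^0_K$ and $J_K$ are independent.

Call two blocks equivalent if an isomorphism over $\Qb$ of the fields that they generate maps one onto the other. An automorphism of $\C$ over $\Qb$ with $\theta\mapsto\tilde\theta$ maps $\Lambda_K$ onto $\tilde\Lambda_K$. So these two sets have equally many blocks in each equivalence class. After cancelling the blocks of $\Lambda^0_K$, the same holds for $J_K$ and $\tilde J_K$. Different components involve different coefficients, so all blocks of $J$ are jointly independent, and so are those of $\tilde J$. The tensor product of the isomorphisms between matched blocks gives $\rho$.

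\emph{Step 3: A homomorphism that makes the roots collide.} Let $\mathbb K_\theta$ and $\mathbb K_\eta$ be the algebraic closures of $\Q(\theta)$ and $\Q(\eta)$ in $\C$. We extend $\rho$ to an embedding $\mathbb K_\eta\to\C$ in two stages. First extend it to the numbers that are algebraic over the coefficients of $Q$, which include all $\mu$ and the entries of all $w_\mu$. Then send the remaining entries of $\eta$ to numbers that are algebraically independent over $\mathbb K_\theta$ and the image so far, and extend to $\mathbb K_\eta$. For $\lambda\in J_K$, the number
\[
\kappa_\lambda:=u_\lambda^T\rho(b_{\pi\lambda})
\]
is a linear form in the images of the coefficients of $B$. This form is nontrivial, because the support of $b_{\pi\lambda}$ meets $K$ and $u_\lambda$ has no zero on $K$. Hence $\kappa_\lambda\neq0$.

Let $\theta_a$ be any entry of $\theta$, and extend $\partial/\partial\theta_a$ to a derivation $\partial$ of $\C$. The fields $\mathbb K_\theta$ and $\mathbb K_\eta$ are independent. Therefore
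\[
\Phi(xy):=x\,\bigl(\rho(y)+\varepsilon\,\partial\rho(y)\bigr),\qquad x\in\mathbb K_\theta,\ y\in\mathbb K_\eta,
\]
defines a homomorphism from the ring that they generate to $\C[\varepsilon]/(\varepsilon^2)$. For $\lambda\in J$ and $\mu=\pi\lambda$ we have $\Phi(\mu)=\lambda+\varepsilon\,\partial\lambda$, and so
\begin{equation}
\label{eq_collide}
\Phi(\chi(\mu))=\varepsilon\,\chi'(\lambda)\,\partial\lambda,\qquad
\Phi\bigl(\adj P(\mu)\,b_\mu\bigr)\equiv\kappa_\lambda v_\lambda\pmod\varepsilon .
\end{equation}

\emph{Step 4: Absorption.} Fix $K$ and a series $O^j$ in the support of $b_\mu$ for some $\mu\in\tilde J_K$. Let $C:=\pa(O^j_t)$, and let $r$ be the rank of $\Xi_C$. The rank of $\tilde\Xi_C$ is at most $r$, because simple roots and their null spaces vary continuously and generic vectors are dense. By \eqref{eq_modes} for $\tilde\theta$, adding the column of $O^j_t$ does not raise this rank.

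We modify this enlarged matrix without changing its rank. Label the row of $\mu=\pi\lambda$ by $\lambda$, and scale it so that $\tilde v_\mu$ becomes $\adj P(\mu)\,b_\mu$. Then subtract from the column of $O^j_t$ the columns in $C$, weighted by the \emph{true} effects. The resulting column has entry $0$ on $\Lambda^0$, and at $\lambda\in J$ it has entry
\[
P_{j\cdot}(\mu)\adj P(\mu)\,b_\mu=\chi(\mu)\,b_{\mu,j}.
\]
All entries of the matrix now lie in the domain of $\Phi$, and all minors of size $r+1$ vanish.

Apply $\Phi$ and divide each row $\lambda\in J$ by $\kappa_\lambda$. By \eqref{eq_collide}, the columns in $C$ become $\Xi_C$ modulo $\varepsilon$. The remaining column becomes $\varepsilon\,c\odot(\partial\lambda)_{\lambda\in\Lambda}$, where
\[
c_\lambda:=\chi'(\lambda)\,\rho(b_{\pi\lambda,j})/\kappa_\lambda\quad(\lambda\in J),\qquad c_\lambda:=0\quad(\lambda\in\Lambda^0).
\]
The coefficients of $\varepsilon$ in the minors that contain this column vanish. Hence $c\odot(\partial\lambda)_\lambda\in L(C)$. The vector $c$ does not depend on $\theta_a$, so $c\odot\mathcal T_K\subseteq L(C)$. By the choice of $j$, some entry of $c$ in $\Lambda_K$ is nonzero.

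The vectors $c$ that satisfy this inclusion form a linear space, and their entries outside $\Lambda_K$ are unconstrained. An automorphism of $\C$ that fixes $\theta$ acts on $\C^\Lambda$ by conjugating the entries and permuting the indices. It preserves $\mathcal T_K$ and $L(C)$, and hence this space. By Lemma \ref{lem_roots}(c), such automorphisms are transitive on $\Lambda_K$. So no coordinate vanishes on the whole space, and the space contains a vector without zero entries. Thus $O^j$ absorbs $K$.
\end{proof}

\subsection{Sufficiency}

Fix a real, stable and generic parameter, and let $\mathbb D$ be the field generated by the observed covariances. If an automorphism $\sigma$ of $\C$ fixes $\mathbb D$, then $(\tilde\theta,\tilde\eta):=\sigma(\theta,\eta)$ is generic for $G$ and yields the same $g$. Also, any polynomial relation over $\Q$ between an effect and the covariances that holds at our parameter holds at all stable parameters.

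\begin{proof}[Proof of Theorem \ref{thm_main}]
Write $\Gamma_{R,n_{Y_t}}=\sum_f\alpha_f\Gamma_{R,n_f}$. Let $\beta$ be the vector of true effects, and let $\gamma_f$ be the coefficient vector of $\alpha_fn_f$. Then \eqref{eq_old} holds, and \eqref{eq_new} follows from \eqref{eq_modes}.

Let $\sigma$ fix $\mathbb D$. Then $\sigma(\beta,\gamma)$ solves \eqref{eq_old}, whose coefficients lie in $\mathbb D$. Proposition \ref{prop_exchange}(i), with the two models exchanged, gives $\tilde P_{i\cdot}(\lambda)v_\lambda=0$ whenever the component of $\lambda$ is not confusable for $O^i$. Hence $\sigma(\beta,\gamma)$ also solves \eqref{eq_new}. So $\sigma(\beta_q)=\beta_q$ for all such $\sigma$. Therefore $\beta_q\in\mathbb D$, which is rational identifiability.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm_complete}]
For part 1, let $\sigma$ fix $\mathbb D$. The set $\tilde\Lambda$ consists of $n_O$ of the at most $n_O+n_U$ poles of $g$. Together with $g$, it determines $\tilde\Xi$. Since $q$ is essential, it then determines $\sigma(A_{Y_tq})$ through \eqref{eq_modes}. Thus the effect is algebraic of degree at most $\binom{n_O+n_U}{n_O}$ over $\mathbb D$, and every value compatible with $g$ is a root of its minimal polynomial.

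For parts 2 and 3, apply Theorem \ref{thm_main} with $R=F=\emptyset$. Confusable components are suspect, and they are free if all latent components are free. For generic parameters of two extensions with the same $g$, Proposition \ref{prop_exchange}(i) shows that both vectors of effects solve \eqref{eq_modes} for $f=Y_t$ in all rows outside the suspect components. Hence they agree at $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_compute}]
Every solution $\tilde\theta$ is a rival, because $\det\tilde P(0)=1$ and $\deg\det\tilde P\leq n_O$. By Proposition \ref{prop_exchange}(ii), the true effects solve $\tilde\Xi_{Y_t}=\tilde\Xi_{\pa(Y_t)}\beta$ in all rows outside the suspect components. So do the effects in $\tilde\theta$, and the stopping rule forces agreement at $q$. The search stops at the set $\Lambda$ at the latest.
\end{proof}

\subsection{Necessity}

For a real rational matrix function $W$, put $W^*(z):=W(1/z)^T$. The observed spectral density is, up to a constant,
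\begin{equation}
\label{eq_spectrum}
\sum_{h\in\mathbb Z}\mathbb E[O_tO_{t-h}^T]z^h=P^{-1}N(P^{-1})^*,\qquad N:=\Sigma_O+BQ^{-1}\Sigma_U(BQ^{-1})^* .
\end{equation}
So $P$ can be replaced by $\tilde P$ if $N$ can be replaced by $WNW^*$, where $W:=\tilde PP^{-1}$. We construct extensions in which this is possible.

Fix integers $m_i\geq0$, one for each observed series. Let $\psi$ be a real polynomial with $\psi(0)=1$ and no roots in the closed unit disc, and let $b\in\R^{d_O}$. Define the finite-dimensional space
\[
\mathcal C(\psi,b):=\{x_0+b\,\varphi/\psi:\ x_0\in\R[z]^{d_O},\ \deg x_{0,i}\leq m_i,\ \varphi\in\R[z],\ \deg\varphi<\deg\psi\}.
\]
The associated extension has a latent series $U$ with autoregressive polynomial $\psi$ and contemporaneous effects $b$ on the observed series. It is omitted if $\psi=1$. In addition, there are $d_O+1$ latent series without parents. Each of them acts on $O^i$ at the lags $0,\dots,m_i$ and on $U$ at the lags $0,\dots,\deg\psi-1$.

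\begin{lemma}
\label{lem_realize}
Consider a parameter of this extension with positive variances. Let $(\tilde\theta,\tilde\psi,\tilde b)$ be real and stable, with the same zero pattern as $(\theta,\psi,b)$. If $W\mathcal C(\psi,b)\subseteq\mathcal C(\tilde\psi,\tilde b)$, then $(\tilde\theta,\tilde\psi,\tilde b)$ is part of a parameter of the same extension with the same $g$.
\end{lemma}

\begin{proof}
Each noise series contributes a term $xx^*$ with $x\in\mathcal C(\psi,b)$ to $N$. For a parentless latent series of unit variance, the coefficients of $x_0$ and $\varphi$ are exactly its edge coefficients. Hence $WNW^*$ is a sum of terms $xx^*$ with $x\in\tilde{\mathcal C}:=\mathcal C(\tilde\psi,\tilde b)$. It is positive definite on the unit circle.

Let $y\in\tilde{\mathcal C}$ be the element for which all coefficients of $x_0$ and $\varphi$ equal $1$. For small $s>0$, the function
\[
N_0:=WNW^*-s\bigl(I+(\tilde b/\tilde\psi)(\tilde b/\tilde\psi)^*+yy^*\bigr)
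\]
is still positive definite on the circle. (The middle term is absent if $U$ is.) By the spectral factorization theorem \citep[Section 1.3]{hannan1988}, such a function equals $\Omega\Omega^*$ for a square real rational $\Omega$ such that neither $\Omega$ nor $\Omega^{-1}$ has a pole in the closed unit disc.

Now $\Omega=N_0(\Omega^{-1})^*$ is a linear combination of terms $x\,(\Omega^{-1}x)^*$ with $x\in\tilde{\mathcal C}$, and the second factor is an absolutely summable power series in $1/z$. Keep only the nonnegative powers of $z$ on both sides. This leaves $\Omega$ unchanged, and it turns $z^{-k}x$ into the $k$-th iterate of the shift $x\mapsto(x-x(0))/z$. The shift preserves $\tilde{\mathcal C}$. So the columns of $\Omega$ lie in $\tilde{\mathcal C}$.

Give $U$ and the observed series the noise variance $s$. Give the parentless latent series unit variance and the edge coefficients that describe the $d_O+1$ columns of $(\Omega,\sqrt s\,y)\,T$, where $T$ is a constant orthogonal matrix. This produces $WNW^*$. Because of the column $y$, all edge coefficients are nonzero for almost every $T$.
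\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm_complete}]
Let $\theta$ be real, stable and generic. We identify $\delta\in\R^{\pa(O^i_t)}$ with the row polynomial whose $k$-th entry is $\sum_h\delta_{O^k_{t-h}}z^h$, and write $\Xi\delta:=(\delta(\lambda)v_\lambda)_\lambda$. Adding $\delta$ to the effects on $O^i_t$ replaces $P$ by $P-\e_i\delta$, where $\e_i$ is a unit vector. The row vector $\omega_\delta:=\delta P^{-1}$ has three properties.
\begin{itemize}
\item Its poles are simple and lie in $\Lambda$. Its residue at $\lambda$ is $(\Xi\delta)_\lambda\,u_\lambda^T/\chi'(\lambda)$.
\item At infinity it is $O(z^m)$, where $m$ is $d_O$ times the largest lag in $H$. Its $i$-th entry equals $1-\det(P-\e_i\delta)/\det P$ and is bounded there, since $\det P$ has the largest possible degree.
\item Its $k$-th entry is zero unless $O^k$ is an ancestor series of $O^i$.
\end{itemize}

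\emph{Case 1: $q$ is not essential.} There is a $\delta$ on $\pa(Y_t)$ with $\Xi\delta=0$ and $\delta_q\neq0$. We can take it real, because complex conjugation permutes the rows of $\Xi$. Then $\omega_\delta$ is a polynomial.

Use the extension with $\psi=1$, $m_Y=m$ and $m_i=0$ for all other $i$. For $\tilde P:=P-s\,\e_Y\delta$, the matrix $W=I-s\,\e_Y\omega_\delta$ preserves $\mathcal C(1,0)$. So Lemma \ref{lem_realize} applies for all small $s$, and a whole interval of values of the effect is compatible with $g$. This proves necessity in part 1. The extension has no latent component, so it also serves for parts 2 and 3.

\emph{Case 2: $q$ is essential, but not off the free suspect components.} Since $q$ is essential, $\delta_q$ is a linear function of $\Xi\delta\in L(\pa(Y_t))$. This function is nonzero on the sum of the spaces $\C^K$ over the free suspect components, and each of these spaces lies in $L(\pa(Y_t))$. So it is nonzero at a unit vector $\e_\lambda$ with $\lambda$ in such a component $K$. By Lemma \ref{lem_roots}(c), this holds for every generic $\theta$ and every $\lambda\in\Lambda_K$.

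The polynomial $\chi_K$ has a real root on a nonempty open set of stable $\theta$. To see this, keep only one cycle in $K$, with coefficient product in $(0,1)$, and perturb. Let $\theta$ be generic in this set, and let $\lambda\in\Lambda_K$ be real.

Choose a series $j\in K$ that absorbs $K$, with $j=Y$ if $Y\in K$. If $Y\notin K$, then $Y\in\de(K)$, because $v_\lambda$ is nonzero at a parent of $Y_t$. In that case $Y$ is not an ancestor of $j$. For $i\in D:=\{j,Y\}$, choose a real $\delta_i$ on $\pa(O^i_t)$ with $\Xi\delta_i=\e_\lambda$, and put $\omega_i:=\omega_{\delta_i}$. The only pole of $\omega_i$ is $\lambda$, and $\delta_{Y,q}\neq0$.

Use the extension with $\psi=1-z/\mu$ and with $b$ of support $D$. Take $m_Y=2m$, $m_j=m$ if $j\neq Y$, and $m_i=0$ for $i\notin D$. Its only latent component is free. Almost every $b$ satisfies $u_\lambda^Tb\neq0$. For such $b$ and real $\mu\neq\lambda$ close to $\lambda$, put
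\[
s_i:=\frac{b_i}{\omega_i(\mu)\,b},\qquad \tilde P:=P-\sum_{i\in D}s_i\e_i\delta_i,\qquad \tilde b:=\sum_{i\in D}s_i\e_i,\qquad \tilde\psi:=1-z/\lambda .
\]
The numbers $s_i$ are nonzero and tend to zero as $\mu\to\lambda$. So $\tilde\theta$ is stable and has no zero entries if $\mu$ is close enough to $\lambda$.

The space $\mathcal C(\psi,b)$ consists of the real rational vectors $x$ with $x_i=O(z^{m_i})$ at infinity whose only possible pole is a simple pole at $\mu$ with residue in $\R b$. Consider $W=I-\sum_{i\in D}s_i\e_i\omega_i$. It preserves the growth bounds, by the second and third properties above. It removes the pole at $\mu$, because $W(\mu)b=0$. Its own only pole is $\lambda$, with residue $-\tilde b\,u_\lambda^T/\chi'(\lambda)$. Hence $W\mathcal C(\psi,b)\subseteq\mathcal C(\tilde\psi,\tilde b)$.

Lemma \ref{lem_realize} now gives a parameter with the same $g$ whose effect differs by $s_Y\delta_{Y,q}\neq0$. This works for almost every $(\theta,b)$ in an open set, for all $\mu$ in a punctured interval around $\lambda$, and for all remaining parameters with positive variances. By Fubini's theorem, these parameters do not lie in a null set. This proves necessity in part 2, and hence in part 3.
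\end{proof}

\section{Conclusion and Outlook}
\label{sec_conclusion}

The characteristic roots of the observed subsystem supply equations for direct effects that latent confounding does not disturb. The observed graph alone limits which of these roots can be mistaken for latent ones. This strengthens the criterion of \citet{hrg2025} and yields exact conditions under which the latent structure need not be known.

One case is not settled. If a suspect component is not free and the latent components are unrestricted, then parts 2 and 3 of Theorem \ref{thm_complete} give a necessary and a sufficient condition that can differ. We also do not claim that Theorem \ref{thm_main} is necessary for a single known extension. Finally, our results concern identifiability. Estimation is likely to be difficult when observed and latent roots are close, and we have not studied its finite-sample behavior.

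\appendix

\section{Proof of Lemma \ref{lem_roots} from Section \ref{sec_setup}}
\label{app_roots}

(a) The determinant is a sum over collections of disjoint cycles in the process graph, taken with one edge per coefficient. Choose a collection of largest total lag and set all other coefficients to zero. The determinant becomes $\prod_i(1-a_iz^{l_i})$ with all $l_i\geq1$. It has the largest possible degree, and its roots are simple for suitable $a_i$. So the discriminant is not the zero polynomial. The same argument applies to every principal submatrix of $M$.

(b) At a simple root, $P(\lambda)$ has corank one. By block triangularity and (a), the support $I$ of $v_\lambda$ lies in $\de(K)$ and meets $K$. Moreover, $P_{II}(\lambda)v_{\lambda,I}=0$. By (a) for $P_{II}$, both $\lambda$ and $v_\lambda$ are algebraic over the coefficients inside $I$. Suppose that some $i\notin I$ had a parent in $I$. Then $P_{i\cdot}(\lambda)v_\lambda=0$ would be a nontrivial linear relation among the coefficients of edges into $i$, which contradicts genericity. Hence $I=\de(K)$.

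The same argument applies to $u_\lambda$ and to $w_\mu$. The entry $b_{\mu,i}$ is a linear form in the coefficients of $B$. It is nontrivial exactly if $O^i$ has a parent in the support of $w_\mu$.

(c) By Gauss's lemma, a proper factorization of $\chi_K$ can be taken in $\Q[\theta][z]$. Let $A^{(h)}_{ik}$ be a coefficient inside $K$. As $\chi_K$ has degree at most one in it, one of the two factors does not involve it. So $\partial\chi/\partial A^{(h)}_{ik}$ vanishes at a root $\lambda$ of that factor. But by Jacobi's formula this derivative equals $-\lambda^hv_{\lambda,k}u_{\lambda,i}$, which is nonzero by (b).

(d) It suffices to consider a real, stable and generic parameter. The function $g$ is analytic on the closed unit disc. Its difference from \eqref{eq_spectrum} is analytic for $|z|\geq1$ and vanishes at infinity. So $g$ is rational, and its poles and residues are those of \eqref{eq_spectrum} in $|z|>1$. In that region the starred factors are analytic, and the poles of $P^{-1}$ and $Q^{-1}$ are simple and distinct.

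At a latent root $\mu$, the columns of the residue are therefore multiples of $P(\mu)^{-1}B(\mu)w_\mu$. At $\lambda\in\Lambda$, the residue is $v_\lambda u_\lambda^TN(\lambda)P(1/\lambda)^{-T}/\chi'(\lambda)$. It is nonzero, because $u_\lambda^TN(\lambda)$ is the sum of $u_\lambda^T\Sigma_O$ and a vector that is algebraic over the other parameters. \qed

\section{Proofs for the lag-based criteria from Section \ref{sec_lags}}
\label{app_lags}

\subsection{Proof of Theorem \ref{thm_lags}}

\emph{All components are free.} Column $k$ of $P$ has degree at most $p_k$, so $\deg\chi_K\leq\sum_{k\in K}p_k$. Diagonal complex matrices $P_{KK}$ already produce every polynomial of that degree with constant term $1$. Hence $K$ is free and $|\Lambda_K|=|\mathcal Z_K|$.

\emph{State coordinates.} Let $E(z)$ have rows indexed by the observed series, columns indexed by $\mathcal Z$, and entry $\sum_{h\geq m}A^{(h)}_{ik}z^{h-m}$ at $(i,O^k_{t-m})$. For $\nu\in\Lambda$, let $\xi_\nu$ be row $\nu$ of $\Xi_{\mathcal Z}$, written as a column. Summing a geometric series gives
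\[
(1-z/\nu)\,E(z)\,\xi_\nu=\bigl(P(z)-P(\nu)\bigr)v_\nu=P(z)v_\nu .
\]
Put $y_\lambda:=u_\lambda^TE(\lambda)$. It follows that $y_\lambda\xi_\nu=0$ for $\nu\neq\lambda$, and that
\[
y_\lambda\xi_\lambda=-\lambda\,u_\lambda^TP'(\lambda)v_\lambda=-\lambda\chi'(\lambda)\neq0 .
\]
So the square matrix $\Xi_{\mathcal Z}$ is invertible, and it maps $y_\lambda^T$ to a nonzero multiple of $\e_\lambda$.

Let $C$ be any set of vertices of the slice graph. By \eqref{eq_modes}, the coordinates of a column of $\Xi_C$ in the basis $\Xi_{\mathcal Z}$ are sums of path monomials in the slice graph. Let $\hat L(C)$ be the span of these coordinate vectors. By the Lindstr\"om--Gessel--Viennot lemma \citep{lindstrom1973,gessel1985}, each minor of the matrix of path sums is the signed sum of the monomials of the vertex-disjoint path systems between its rows and columns. Each coefficient labels only one edge of the slice graph, so no terms cancel. Therefore $\dim L(C)=\lk(C)$.

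\emph{Covering.} We claim that $C$ covers $K$ if and only if $\C^K\subseteq L(C)$. The columns indexed by $\mathcal Z_{\an(K)}$ are independent and supported on the roots of the components in $\an(K)$. By counting, they span all vectors with that support. So $C$ covers $K$ if and only if $y_\nu\in\hat L(C)$ for all these roots $\nu$. In particular, covering implies $\C^K\subseteq L(C)$.

Conversely, assume $\C^K\subseteq L(C)$, and put $I:=\an(K)\setminus K$. Fix $\lambda\in\Lambda_K$ and a left null vector $u$ of $P_{KK}(\lambda)$. For rational $s\neq0$, multiply $A^{(h)}_{ik}$ by $s^h$ for all $k\in K$ and all $i$ and $h$. The new parameter is generic. Its space $\hat L(C)$ arises from the old one by multiplying the coordinate of $O^k_{t-m}$, $k\in K$, by $s^m$. It has the root $\zeta=\lambda/s$. The left null vector $u(\zeta)$ at this root equals $u$ on $K$, vanishes outside $\an(K)$, and satisfies
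\[
u(\zeta)_I^T=-u^TP_{KI}(\zeta)P_{II}(\zeta)^{-1}.
\]
Apply the assumption to the new parameter and undo the scaling of the coordinates. This shows that the original $\hat L(C)$ contains the vector $y(\zeta)$ that equals $u^TE_{K,\mathcal Z_K}(\lambda)$ on $\mathcal Z_K$, equals $u(\zeta)^TE_{\cdot,\mathcal Z_I}(\zeta)$ on $\mathcal Z_I$, and vanishes elsewhere.

The function $y(\zeta)$ is rational and lies in $\hat L(C)$ for infinitely many $\zeta$. Hence its residues lie in $\hat L(C)$. At a root $\nu$ of $\det P_{II}$, the residue is a nonzero multiple of
\[
\bigl(u^TP_{KI}(\nu)\,v_{\nu,I}\bigr)\,y_\nu .
\]
The scalar factor is a linear form in the coefficients of the edges from $I$ to $K$. After rescaling $u$ and $v_{\nu,I}$, its weights are algebraic over the coefficients inside $K$ and inside $I$. By Lemma \ref{lem_roots}(b), they are not all zero. So the factor is nonzero and $y_\nu\in\hat L(C)$. This proves the claim.

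\emph{Conclusion.} Let $C=\pa(Y_t)$. Condition (L1) says that $q$ is essential. By the claim, the suspect components are those in the hypothesis of (L2), and their spaces $\C^K$ lie in $L(C)$. The vertex $q$ is essential off these components if and only if $\delta_q=0$ whenever $\Xi_C\delta$ lies in the sum of these spaces. This holds exactly if $q$ is essential and each of these spaces lies in $L(C\setminus\{q\})$. By the claim, that is (L1) together with (L2). The result now follows from Theorem \ref{thm_complete}. \qed

\subsection{Proof of Proposition \ref{prop_two}}

Let $\chi_X$ and $\chi_Y$ be the two autoregressive polynomials, and let $\beta$ be the effect, at lag $l$. The numbers $\tau_X\geq2$ and $\tau_Y$ are the numbers of autolags. A vector $\delta$ on $\pa(Y_t)$ consists of a number $\delta_X$ and a polynomial $\delta_Y$ supported on the autolags of $Y$. At a root of $\chi_Y$, the entry of $\Xi\delta$ is $\delta_Y(\lambda)$. At a root of $\chi_X$, it is a nonzero multiple of $(\delta_X\chi_Y+\beta\delta_Y)(\lambda)$.

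If $\Xi\delta$ vanishes at all roots of $\chi_Y$, then $\delta_Y=0$, since $\delta_Y(0)=0$ and $\deg\delta_Y\leq\deg\chi_Y$. So $\Xi_{\pa(Y_t)}$ has independent columns, and by \eqref{eq_count} the series $Y$ does not absorb $\{X\}$.

Suppose that $\tau_Y\geq1$ and that $Y$ absorbs $\{Y\}$. The map $\delta\mapsto\delta_X\chi_Y+\beta\delta_Y$ is a bijection onto the span of the $\tau_Y+1$ monomials of $\chi_Y$. By \eqref{eq_count}, the multiples of $\chi_X$ have codimension at most one in this span. So $\chi_X$ divides a nonzero polynomial with at most two terms. The ratios of its roots are then roots of unity, which contradicts $\tau_X\geq2$. Hence no component is suspect, and part 3 of Theorem \ref{thm_complete} applies. \qed

\section{More on the examples}
\label{app_examples}

\textbf{The earlier criterion fails in Example \ref{ex_main}:} Suppose that sets $B_U$, $F$ and $R$ satisfy conditions 1--4 of Theorem 8 of \citet{hrg2025}. Eliminating $B_U$ as in their proof gives a combination $\ell=n_{Y_t}-\sum_f\alpha_fn_f$ that involves only finitely many noise terms, and no element of $R$ descends from the vertices of these terms or from $F$. Let $F_0:=\{f:\alpha_f\neq0\}$.

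By their condition 3, $F$ has no vertex at time $t$. So the Laurent polynomial that $\ell$ applies to $U$ has the nonzero coefficient $b_Y$ at time $t$. It must be a multiple of the autoregressive polynomial of $U$, and a generic quadratic divides no nonzero polynomial with at most two terms. Hence $F_0$ contains vertices at two different times, and $\bigcup_{f\in F_0}\fa(f)$ has at least four elements. By condition 3 again, adding $X_t$ gives a subset $C_0$ of their set $C$ with $|C_0|\geq5$.

Let $s$ be the earliest time in $F_0\cup\{Y_t\}$. Either $X_s\in F$, or $V_s$ occurs in $\ell$. In both cases $R$ contains no descendant of $X_s$, so $R$ lies before time $s$. Each element of $C_0$ is a linear combination of $X_{s-1}$, $X_{s-2}$, $U_{s-1}$, $U_{s-2}$ and noise terms from time $s$ onward. Thus $\Gamma_{R,C_0}$ has rank at most four, and $\Gamma_{R,C}$ is singular.

\begin{example}[Feedback and gaps in the lags]
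In Example 7 of \citet{hrg2025}, $X$ has autolag $2$ and $Y$ has autolags $1$ and $3$. Moreover, $X$ acts on $Y$ at lag $3$, and $Y$ acts on $X$ at lag $1$. There is one component, with
\[
\chi=(1-az^2)(1-b_1z-b_3z^3)-c_1c_3z^4 .
\]
The coefficients of $z,\dots,z^4$ are algebraically independent, so $\tau_K\geq4>|\pa(Y_t)|$. By \eqref{eq_count}, the component is not suspect. Up to scaling, the columns of $\Xi_{\pa(Y_t)}$ are the values of $z(1-az^2)$, $z^3(1-az^2)$ and $z^4$ at the five roots. A nontrivial combination of these polynomials has at most four nonzero roots, so the columns are independent. All three effects on $Y_t$ are therefore identifiable in every extension, and not only in the one considered there. \demo
\end{example}

\begin{example}[A latent series with the same gaps]
\label{ex_twin}
Let $X$ have autolags $1$ and $3$ and act on $Y$ at lags $1$ and $3$, with no other observed edges. The component $\{X\}$ is not free, and the two columns of $\Xi_{\pa(Y_t)}$ are independent. By part 2 of Theorem \ref{thm_complete}, both effects are identifiable whenever the latent components are free.

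Now use the extension from Lemma \ref{lem_realize} in which $\psi$ also has lags $1$ and $3$, $b$ has full support, and $m_X=m_Y=0$. Put $\tilde P:=P-(\chi-\psi)\,b\,\e_X^T/b_X$. Then $W=I-(1-\psi/\chi)\,b\,\e_X^T/b_X$ satisfies $Wb=b\,\psi/\chi$, and it maps $\mathcal C(\psi,b)$ into $\mathcal C(\chi,b)$. For generic parameters, both effects differ between $P$ and $\tilde P$. So neither is generically identifiable in this extension. \demo
\end{example}

\end{document}
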